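# Speedup Matrix Completion by Adding Missing Entries: An Exact Threshold, with Application to Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information matrices with $r_a$ and $r_b$ columns can reduce the number of entries needed to recover an $n\times n$ matrix of rank $r$ to $O(\ln n)$, when they are imposed as a constraint. We ask whether they can be supplied as data instead, by writing them into extra rows and columns and running ordinary trace norm completion. The answer depends on how many of the added entries are left blank. With exactly $r(r_a+r_b-r)$ blanks, an explicit border perfectly recovers almost every target whenever the constrained program does. With one blank fewer, every border of any size needs $\Omega(n)$ observed entries. In transductive multi-label learning, we further show that completing the stacked feature-label matrix, with the features held fixed, misses the speedup even approximately.

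## 1 Introduction

Matrix completion estimates a low-rank matrix $M\in\mathbb R^{n\times m}$ from its entries on a set $\Omega$. The standard method [3] solves

$$\min_T\ \|T\|_{tr}\quad\text{s.t.}\quad \mathcal R_\Omega(T)=\mathcal R_\Omega(M),\tag{1}$$

where $\|\cdot\|_{tr}$ is the trace norm and $\mathcal R_\Omega$ sets the entries outside $\Omega$ to zero. Its sample complexity is at least linear in the size of the matrix.

Xu, Jin and Zhou [15] removed this dependence when $M=AZ_0B^\top$ for known orthonormal matrices $A\in\mathbb R^{n\times r_a}$ and $B\in\mathbb R^{m\times r_b}$. Under coherence conditions, their program

$$\min_Z\ \|Z\|_{tr}\quad\text{s.t.}\quad \mathcal R_\Omega(AZB^\top)=\mathcal R_\Omega(M)\tag{2}$$

recovers a target of rank $r$ from $O(r(r_a+r_b)\ln(r_a+r_b)\ln(n+m))$ entries.

Their main multi-label baseline [10] uses side information differently. It appends the features to the label matrix and completes the enlarged matrix. This suggests a question: *is (2) really more powerful than (1), or can (1) achieve the same speedup once suitable rows and columns are appended?*

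We call the appended part a *border*, and its unspecified entries *blanks*. Let

$$D=r(r_a+r_b-r),$$

the number of degrees of freedom of $Z_0$. For square matrices and almost every target, we prove the following.

- *With $D$ blanks, the whole speedup is available.* An explicit border makes (1) succeed on every $\Omega$ on which (2) succeeds.
- *With $D-1$ blanks, sublinear recovery is impossible.* For any $A$, $B$ and any border, the probability of perfect recovery from $s\le n/2$ entries is at most $s/n$.
- *With $D/2$ blanks, almost all of the gain is lost.* For side information in general position, large $n$ and $r\gg\ln n$, every border needs $\Omega(rn)$ entries.

The lower bounds come from a general fact: a fixed trace norm, however it is weighted or bordered, can reliably return only finitely many matrices from sparse samples. The blanks must therefore be numerous enough to store the answer.

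Section 2 discusses earlier work. Section 3 states the results and applies them to multi-label learning, and Section 4 concludes. The supplementary material contains all proofs.

## 2 Related work

**Matrix Completion** For $\mu$-incoherent square matrices, (1) is now known to succeed with the optimal $O(\mu rn\ln n)$ entries [16]. The side information model was analyzed in [11, 15], and noisy or inexact versions in [5, 17]. Chen [4, Theorem 2] sharpened the guarantee for (2) when $n=m$ and $r_a=r_b$. Under Bernoulli sampling, an expected $O(\mu_0\mu_{AB}rr_a\ln(32\mu_{AB}r_a)\ln n)$ entries suffice with high probability, where $\mu_0$ and $\mu_{AB}$ are the coherences of the target and of the side information. Another approach encodes side information in a weighted trace norm [1, 8, 13]. Our lower bounds cover such norms.

The closest construction is due to Derksen [6], who uses bordering to reduce affine rank minimization to minimum-rank completion. Our block elimination is of the same kind. His reduction concerns the rank rather than its convex relaxation, and does not minimize the number of blanks. We know of no earlier lower bound on that number.

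We also use the distinction between unique and sharp minimizers of the trace norm, studied in [9]. Lemma 2 shows that the two notions agree for almost every matrix of a given rank.

**Multi-label Learning** Goldberg et al. [10] proposed completing the stacked matrix $[X,T]$ of features and labels; see also [2]. In [15], (2) compares favorably with this approach in experiments, but no lower bound for stacking is proved. We give one for features treated as observed entries. The algorithms of [10] may also perturb the features at a cost, which our result does not cover.

## 3 Speedup Matrix Completion with a Border

We define borders, determine how many blanks they need, and then turn to multi-label learning.

### 3.1 Matrix Completion using a Border

Assume $n\ge m$ and $1\le r\le\min(r_a,r_b)$. Let $\mathcal A$ and $\mathcal B$ be the column spaces of $A$ and $B$. The targets form the $D$-dimensional manifold

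$$\mathcal M=\{AZB^\top:\operatorname{rank}Z=r\},$$

and "almost every" refers to its volume measure. We say that $A$ is in *general position* if any $r_a$ of its rows are linearly independent, and similarly for $B$.

A *border* places $T$ in the upper left corner of a larger matrix, each of whose other entries is a fixed number or a blank. It may depend on $A$, $B$, $r$ and the sample size, but not on $\Omega$. We apply (1) to the larger matrix, minimizing over the blanks and the unobserved entries of $T$.

For $0<\epsilon<1$, our border is

$$\begin{pmatrix}T&0&0&\epsilon^{-5}A\\ 0&0&F_1&-\epsilon^{-3}I_{r_a}\\ 0&F_2&F_3&0\\ \epsilon^{-5}B^\top&-\epsilon^{-3}I_{r_b}&0&0\end{pmatrix},\qquad F_1=\begin{pmatrix}\epsilon^5I_r\\ ?\end{pmatrix},\quad F_2=\begin{pmatrix}\epsilon^5I_r& ?\end{pmatrix},\quad F_3=(?).\tag{3}$$

Here $F_1$ is $r_a\times r$, $F_2$ is $r\times r_b$, $F_3$ is $r\times r$, and "?" denotes a block of blanks. The number of blanks is $r(r_a-r)+r(r_b-r)+r^2=D$.

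The lower bounds hold for a wider class of methods. Consider objectives

$$f(T)=\|LTR^\top+C\|_{tr},\qquad L,R\text{ of full column rank}.\tag{4}$$

We say that $\Omega$ *returns* $M$ if $M$ is a minimizer, not necessarily unique, of $f$ subject to $\mathcal R_\Omega(T)=\mathcal R_\Omega(M)$. Let $p(M,f)$ be the probability that a random $\Omega$ returns $M$.

A *$b$-parameter family* consists of objectives $f_\beta$ in which $(L,R,C)$ depends semialgebraically, for example polynomially, on $\beta\in\mathbb R^b$. Define

$$p^*(M)=\max_\beta\ p(M,f_\beta).$$

This is the success probability when an oracle who knows $M$ chooses the parameters.

A border with $b$ blanks gives such a family, with $\beta$ the values of the blanks. Let $\beta(M)$ be a best filling when $T=M$; it does not depend on $\Omega$. If some optimal completion has corner $M$, then $\Omega$ returns $M$ under $f_{\beta(M)}$. Hence the border recovers $M$ with probability at most $p^*(M)$.

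### 3.2 Theoretical Results

**Theorem 1.** *For almost every $M=AZ_0B^\top\in\mathcal M$ there is $\epsilon_0>0$ such that the following holds for all $\epsilon<\epsilon_0$ and all $\Omega$. If $Z_0$ is the unique solution of (2), then (3) has a unique completion of minimum trace norm, and its corner is $M$.*

For any distribution with a density on $\mathcal M$, a single $\epsilon$ therefore serves all targets outside a set of arbitrarily small probability. On those targets, the guarantees of [4, 15] transfer to (1) with no additional observations.

**Theorem 2.** *Let $\Omega$ consist of $s\le m/2$ independent uniform draws. For every $b$-parameter family with $b<D$, almost every $M\in\mathcal M$ satisfies*

$$p^*(M)\le s/m.$$

Take $n=m$ with $r_a$, $r_b$ and $\mu_{AB}$ bounded. Then removing one blank raises the sample complexity from $O(\ln n)$ to $\Omega(n)$. Removing more raises it further.

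**Theorem 3.** *Let $n=m\ge r^2r_a^2$ and $r_a\ge r_b$, with $A$ and $B$ in general position. Let $\Omega$ consist of $s$ independent uniform draws, and put $k=\lceil 6s/n+\log_2(8n)\rceil$. For every $b$-parameter family with*

$$b<D-11kr_a,$$

*almost every $M\in\mathcal M$ satisfies $p^*(M)<1/2$.*

Since $D\ge rr_a$, a border with at most $D/2$ blanks needs

$$s\ge\frac n6\Big(\frac r{22}-\log_2(16n)\Big).$$

For $r\gg\ln n$, this is within a logarithmic factor of what incoherent targets need without any side information.

These lower bounds concern perfect recovery. A weighted trace norm can approximate (2) by putting very large weights on $\mathcal A^\perp$ and $\mathcal B^\perp$. Theorem 2 shows that, with sublinearly many observations, no finite weights reliably make the approximation exact.

### 3.3 Application to Multi-Label Learning

Now the rows are instances, the columns are labels, and $B=I$, as in [15]. Fitting each label separately, as Binary Relevance does, takes $r_a$ examples per label. When $m\ge r_a$, the bound of [15] amounts to $r$ examples per label, up to coherence and logarithmic factors.

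**Theorem 4.** *Let $B=I$.*

*(a) Theorem 1 remains true when the third block row of (3) is deleted, which leaves $r(r_a-r)$ blanks.*

*(b) Let $A$ be in general position. Observe each label on $k$ instances, all drawn independently and uniformly, and put $s=km$. For every $b$-parameter family with $b<r(r_a-k)$, almost every $M\in\mathcal M$ satisfies $p^*(M)\le s(s+r_a)/n$.*

Thus, for large $n$, saving one example per label over Binary Relevance costs at least $r$ blanks.

The stacked matrix $[X,T]$ has no blanks. For it we can also rule out approximate recovery, for arbitrary labels (including binary ones) and any loss. Let

$$\tau=\sum_{i\text{ has an observed label}}\|A_{i,*}\|^2\ \le\ \frac{\mu_{AB}\,r_a|\Omega|}{n}.$$

**Theorem 5.** *Let $X$ have column space $\mathcal A$, let $\Omega$ contain at most $k$ entries per label, and suppose $\tau\le1/2$. There are orthogonal projections $\Pi_1,\dots,\Pi_m$ of rank at most $k$, determined by $X$ and $\Omega$ and unchanged by rescaling $X$, with the following property. For any loss $\ell$ and any $\lambda>0$, let $\hat T$ minimize*

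$$\lambda\|[X,T]\|_{tr}+\ell(\mathcal R_\Omega(T)).$$

*Then on the unlabeled instances, column $j$ of $\hat T$ equals $A\hat z_j$ for a vector $\hat z_j$ satisfying*

$$|\langle z,\hat z_j\rangle|\le\big(\|\Pi_jz\|+\sqrt2\,\tau\big)\|\hat z_j\|\qquad\text{for every unit }z\in\mathbb R^{r_a}.$$

Suppose the true coefficient vector of label $j$ has a uniformly random direction, independent of $X$ and $\Omega$. Its expected absolute cosine with $\hat z_j$ is then at most

$$\sqrt{k/r_a}+\sqrt2\,\tau.$$

This holds however $\ell$, $\lambda$ and the scale of $X$ are tuned, and even if all $m$ labels are identical. With many unlabeled instances, stacking needs $\Omega(r_a)$ examples per label to achieve constant correlation.

## 4 Conclusion

Ordinary matrix completion can match the side information program of [15], and the least number of blanks that permits this is exactly $r(r_a+r_b-r)$. Our construction establishes the threshold but is not meant as a numerical method: its entries have very different scales, and we have not bounded $\epsilon_0$. It also remains open whether the trade-off in Theorem 3 is attained between $D/2$ and $D$ blanks.

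# Supplementary Material

Section A proves the positive results, Section B the lower bounds on blanks, and Section C the result on stacking. We use two groups of standard facts.

**The trace norm** [14]. Let $N=U\Sigma V^\top$ be a compact singular value decomposition. Write $G=UV^\top$ for the polar factor and $|N|=V\Sigma V^\top$. The subdifferential $\partial\|N\|_{tr}$ consists of all $W$ with spectral norm $\|W\|\le1$ and $\langle W,N\rangle=\|N\|_{tr}$. Equivalently, $W=G+W_\perp$ with $U^\top W_\perp=0$, $W_\perp V=0$ and $\|W_\perp\|\le1$. Every such $W$ satisfies

$$W^\top N=|N|,\qquad W|N|=N,\qquad WN^\top W=N.\tag{5}$$

The directional derivative of the trace norm is

$$\psi(N;H)=\max_{W\in\partial\|N\|_{tr}}\langle W,H\rangle=\langle G,H\rangle+\|H_\perp\|_{tr},\qquad H_\perp=(I-GG^\top)H(I-G^\top G).\tag{6}$$

We call $H_\perp$ the *normal part* of $H$. A feasible point is a *sharp* minimizer if $\psi>0$ in every nonzero feasible direction. By convexity, it is then the unique minimizer.

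**Semialgebraic sets** [7]. Sets defined by polynomial inequalities and quantifiers are semialgebraic, and semialgebraic maps do not increase dimension. If all fibers of a semialgebraic map into $\mathbb R^b$ have dimension at most $q$, its domain has dimension at most $b+q$. A semialgebraic subset of $\mathcal M$ with empty interior, in particular one of dimension below $D$, has measure zero.

## A Proof of Theorems 1 and 4(a)

We show that a unique solution of (2) is almost always sharp, and that bordering preserves sharpness.

### A.1 Multiplicative Perturbations

The first lemma is a version of the polar factor bound of [12]. We include a proof that covers rank-deficient matrices.

**Lemma 1.** *Let $N'=\Gamma_1N\Gamma_2$ with $\|\Gamma_i-I\|\le\eta\le1/2$. Then*

$$|\psi(N';H)-\psi(N;H)|=O(\eta)\|H\|_F,$$

*where the constant depends only on the size of the matrices.*

*Proof.* Let $N'=U'\Sigma'V'^\top$. We have

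$$N'-N=(I-\Gamma_1^{-1})N'+N(\Gamma_2-I)=(\Gamma_1-I)N+N'(I-\Gamma_2^{-1}).$$

Compute $U^\top(N'-N)V'$ from the first expression and $V^\top(N'-N)^\top U'$ from the second, and subtract. With $\Delta=U^\top U'-V^\top V'$, this gives

$$\Delta\Sigma'+\Sigma\Delta=O(\eta)\Sigma'+\Sigma\,O(\eta).$$

Reading the equation entrywise shows that $\Delta=O(\eta)$.

The column and row spaces move by $O(\eta)$, so $U'=UU^\top U'+O(\eta)$ and $V=V'V'^\top V+O(\eta)$. Hence $G'-G=U\Delta V'^\top+O(\eta)=O(\eta)$. Now apply (6). $\square$

### A.2 When a Unique Minimizer Is Sharp

**Lemma 2.** *Let $\mathcal K$ be a linear space of matrices and let $Z_0$ have rank $r$. Suppose every rank-$r$ matrix $Z$ in a neighborhood of $Z_0$ uniquely minimizes the trace norm on $Z+\mathcal K$. Then $\psi(Z_0;H)>0$ for all nonzero $H\in\mathcal K$.*

*Proof.* Suppose $\psi(Z_0;H)=0$ for some nonzero $H\in\mathcal K$. We construct a nearby matrix that is not a unique minimizer.

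For skew-symmetric $K_1,K_2$ and small $t$, the hypothesis gives

$$\psi(Z_0;e^{tK_1}He^{tK_2})=\psi(e^{-tK_1}Z_0e^{-tK_2};H)\ge0.$$

The convex function $g(K)=\psi(Z_0;H+K_1H+HK_2)$ therefore has $g(0)=0$ and $g(tK)\ge-O(t^2)$, so $g\ge0$. By (6) and the minimax theorem, some $W\in\partial\|Z_0\|_{tr}$ satisfies $\langle W,H+K_1H+HK_2\rangle=0$ for all $K$. Thus $WH^\top$ and $S=W^\top H$ are symmetric, and $\operatorname{tr}S=0$. The two symmetries give

$$(I-WW^\top)H=H(I-W^\top W).$$

Since $\langle W,H\rangle=\psi(Z_0;H)$, we have $W_\perp\in\partial\|H_\perp\|_{tr}$. By (5), $(I-WW^\top)H_\perp=0$. Consequently

$$(I-WW^\top)^2H=(I-WW^\top)H(I-W^\top W)=(I-WW^\top)H_\perp(I-W^\top W)=0.$$

It follows that $H=WS$, and that the range of $S$ lies in $\mathcal E=\ker(I-W^\top W)$, on which $W$ is an isometry. The range of $P=|Z_0|$ also lies in $\mathcal E$, and $Z_0=WP$. For $x\in\ker P$, we have $x^\top Sx=x^\top|H_\perp|x\ge0$.

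Let $S_+$ be the positive part of $S$, and put $\Gamma=I+tS_+$ for small $t>0$. Then

$$\Gamma S\Gamma=S+2tS_+^2+t^2S_+^3$$

is nonnegative on $\ker P$. If its quadratic form vanishes at $x\in\ker P$, then $S_+x=0$ and $x^\top Sx=0$, so $Sx=0$. After removing the common kernel of $P$ and $S$, the form is therefore positive definite on $\ker P$. Taking a Schur complement shows that $P+\eta\Gamma S\Gamma\succeq0$ for small $\eta>0$.

Put $P_t=\Gamma^{-1}P\Gamma^{-1}$. The matrices $P_t$ and $P_t+\eta S$ are positive semidefinite, have ranges in $\mathcal E$, and have equal traces. Hence $WP_t$ and $WP_t+\eta H$ have equal trace norms. But $WP_t$ has rank $r$ and tends to $Z_0$ as $t\to0$, a contradiction. $\square$

### A.3 Proof of the Theorems

*Proof of Theorem 1.* There are finitely many sets $\Omega$, so fix one. The rank-$r$ matrices that (2) recovers uniquely form a semialgebraic set, whose non-interior points have measure zero. By Lemma 2, we may assume that $Z_0$ is a sharp minimizer of (2).

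We may also assume that its leading $r\times r$ block $Z_{11}$ is invertible. Let $Z_{*1}$ be its first $r$ columns and $Z_{1*}$ its first $r$ rows, so that $Z_0=Z_{*1}Z_{11}^{-1}Z_{1*}$. Let $N_0$ be the completion of (3) with

$$T=M,\qquad F_1=\epsilon^5Z_{*1}Z_{11}^{-1},\qquad F_2=\epsilon^5Z_{11}^{-1}Z_{1*},\qquad F_3=\epsilon^6Z_{11}^{-1}.$$

We prove that $N_0$ is sharp for small $\epsilon$. Dots denote feasible directions, that is, variations vanishing on all specified entries.

**Step 1: eliminating the large blocks.** Let $\Xi$ be the leading $3\times3$ block submatrix of (3), and put $\kappa=(1+\epsilon^4)^{-1/2}$. Let $A_\perp$ and $B_\perp$ be orthonormal bases of $\mathcal A^\perp$ and $\mathcal B^\perp$. The columns of

$$P_\perp=\begin{pmatrix}\kappa\epsilon^2A&0&A_\perp\\ \kappa I&0&0\\ 0&I&0\end{pmatrix},\qquad P=\kappa\begin{pmatrix}A\\-\epsilon^2I\\0\end{pmatrix}$$

together form an orthonormal basis. Define $Q_\perp$ and $Q$ in the same way from $B$. In these bases, (3) becomes

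$$\begin{pmatrix}\Xi_{11}&\Xi_{12}&0\\ \Xi_{21}&\Xi_{22}&aI\\ 0&aI&0\end{pmatrix},\qquad \Xi_{11}=P_\perp^\top\Xi Q_\perp,\qquad a=\epsilon^{-5}/\kappa.$$

At $N_0$ we have $\|\Xi\|=O(1)$. Row and column operations with multipliers $O(\epsilon^5)$ therefore remove $\Xi_{12}$, $\Xi_{21}$ and $\Xi_{22}$, leaving the other blocks unchanged. Feasible directions vanish on the blocks $aI$. Lemma 1 and (6) give

$$\psi(N_0;\dot N)\ge\psi(\Xi_{11};\dot\Xi_{11})-O(\epsilon^5)\|\dot\Xi\|_F.\tag{7}$$

**Step 2: the remaining block.** Put $\omega=1/(\kappa\epsilon^2)$ and $c=\epsilon/\kappa$, and write

$$\begin{pmatrix}Z&E_1\\E_2&E_3\end{pmatrix}=(A,A_\perp)^\top T\,(B,B_\perp).$$

Direct multiplication gives

$$\Phi:=\omega^2\Xi_{11}=\begin{pmatrix}Z&\kappa\omega^2F_1&\omega E_1\\ \kappa\omega^2F_2&\omega^2F_3&0\\ \omega E_2&0&\omega^2E_3\end{pmatrix}.$$

Let $\Theta$ be the leading $2\times2$ block submatrix of $\Phi$. At $N_0$, all $E_l$ vanish and $\Theta$ equals the rank-$r$ matrix

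$$\Theta_c=\begin{pmatrix}Z_{*1}\\cI\end{pmatrix}Z_{11}^{-1}\begin{pmatrix}Z_{1*}&cI\end{pmatrix}.$$

Define $\nu^2=\|\dot\Theta\|_F^2+\sum_l\|\dot E_l\|_F^2$, and note that $\nu\ge\|\dot\Xi\|_F$. We claim that there is $\gamma>0$ such that, for all small $\epsilon$ and all feasible directions,

$$\psi(\Phi;\dot\Phi)\ge\gamma\nu.\tag{8}$$

**Step 3: proof of (8).** Otherwise, take $\epsilon\to0$ and directions with $\nu=1$ and $\limsup\psi(\Phi;\dot\Phi)\le0$. Pass to a subsequence along which $\dot\Theta$ converges.

The linear term in (6) is at most $\sqrt r$ in absolute value, so the normal part of $\dot\Phi$ is bounded. It contains the block $\omega^2\dot E_3$, and hence $\dot E_3\to0$.

The squared distance from a vector $(x,0)$ to the column space of $\Theta_c$ is

$$\min_w\big(\|x-Z_{*1}w\|^2+c^2\|w\|^2\big)\ge\frac{c^2\|x\|^2}{c^2+\|Z_0\|^2}.$$

Applying this to the columns of $\omega\dot E_1$ shows that $c\omega\|\dot E_1\|_F$ is bounded. Since $c\omega\ge1/\epsilon$, we get $\dot E_1\to0$. The same argument for rows gives $\dot E_2\to0$. In the limit, $\|\dot\Theta\|_F=1$ and $\mathcal R_\Omega(A\dot ZB^\top)=0$.

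Deleting rows and columns cannot increase the trace norm of the normal part, so $\psi(\Phi;\dot\Phi)\ge\psi(\Theta_c;\dot\Theta)$. Also $\Theta_c\to\Theta_0=\operatorname{diag}(Z_0,0)$ with constant rank, so the polar factors converge. The limiting direction thus satisfies

$$0\ge\psi(\Theta_0;\dot\Theta)\ge\psi(Z_0;\dot Z).$$

Sharpness of $Z_0$ forces $\dot Z=0$. The normal part of $\dot\Theta$ must then vanish. So its lower right block is zero, and the columns of its upper right block lie in the column space of $Z_0$.

Those columns have zero first $r$ coordinates, because the top of $F_1$ is specified. As $Z_{11}$ is invertible, they vanish. The lower left block vanishes for the same reason. This contradicts $\|\dot\Theta\|_F=1$ and proves (8).

Combining (7) and (8),

$$\psi(N_0;\dot N)\ge\big(\gamma\kappa^2\epsilon^4-O(\epsilon^5)\big)\|\dot\Xi\|_F.$$

For small $\epsilon$, this is positive in every nonzero feasible direction. $\square$

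*Proof of Theorem 4(a).* When $B=I$, the blocks $E_1$ and $E_3$ are absent. The third block row of (3) was needed only to force $\dot E_1\to0$. After deleting it, the same proof applies with $\Theta_c=Z_{*1}Z_{11}^{-1}(Z_{1*}\ \ cI)$. $\square$

## B Proof of Theorems 2, 3 and 4(b)

We bound the dimension of the set of matrices that one objective can return, and then let the parameters vary. Since there are finitely many $\Omega$, the function $p(M,f_\beta)$ is semialgebraic in $(M,\beta)$. This gives the following counting rule.

**(C)** Fix a threshold and a semialgebraic set of targets. If, for each $\beta$, the targets whose success probability passes the threshold have dimension at most $q$, then those passing it for some $\beta$ have dimension at most $b+q$.

### B.1 Deterministic Properties of a Fixed Objective

Fix $f$ as in (4), and write $N_M=LMR^\top+C$. Then

$$\partial f(M)=\{L^\top WR:\ W\in\partial\|N_M\|_{tr}\}.$$

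A set $\Omega$ returns $M$ exactly when some $Y\in\partial f(M)$ is supported on $\Omega$. We call such a $Y$ a *certificate*. Define

$$\mathcal U_M=\{u:Lu\in\operatorname{col}(N_M)\},\qquad\mathcal V_M=\{v:Rv\in\operatorname{col}(N_M^\top)\}.$$

**Lemma 3.** *Let $M,M'\in\mathbb R^{n\times m}$ and $H=M'-M$.*

*(a) For $u\in\mathcal U_M$ and $v\in\mathcal V_M$, the vectors $Y^\top u$ and $Yv$ are the same for all $Y\in\partial f(M)$.*

*(b) $H\mathcal V_{M'}^\perp\subseteq\mathcal U_M$ and $H^\top\mathcal U_{M'}^\perp\subseteq\mathcal V_M$.*

*(c) If $Y\in\partial f(M)$ and $f(M')=f(M)+\langle Y,H\rangle$, then $L^\top LHR^\top R=YH^\top Y$.*

*Proof.* (a) The free part $W_\perp$ of a subgradient satisfies $W_\perp^\top Lu=0$ and $W_\perp Rv=0$.

(b) We have $\mathcal V_{M'}^\perp=R^\top\ker N_{M'}$. If $N_{M'}x=0$, then $LHR^\top x=-N_Mx$, so $HR^\top x\in\mathcal U_M$. Transposing gives the other inclusion.

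(c) Write $Y=L^\top WR$ with $W\in\partial\|N_M\|_{tr}$. The hypothesis says that $\langle W,N_{M'}\rangle=\|N_{M'}\|_{tr}$, so $W$ is also a subgradient at $N_{M'}$. Subtracting the last identity of (5) at the two points gives $LHR^\top=WRH^\top L^\top W$. Multiply by $L^\top$ on the left and $R$ on the right. $\square$

### B.2 Finitely Many Matrices Are Returned from Sparse Samples

**Lemma 4.** *Under the sampling of Theorem 2, at most $2^{n+m}$ matrices $M\in\mathbb R^{n\times m}$ satisfy $p(M,f)>s/m$.*

*Proof.* Let $p(M,f)>s/m$. A given row or column is sampled with probability at most $s/m$, so some sample that returns $M$ misses it. The corresponding certificate vanishes on that row or column. By Lemma 3(a),

$$Y\mathcal V_M=0\quad\text{and}\quad Y^\top\mathcal U_M=0\qquad\text{for every }Y\in\partial f(M).\tag{9}$$

View $\Omega$ as a bipartite graph on the rows and columns. It contains a cycle with probability at most

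$$\sum_{l\ge2}\frac{(nm)^l}{2l}\Big(\frac s{nm}\Big)^{2l}\le\sum_{l\ge2}\frac{(s/m)^{2l}}{2l}\le\frac sm.$$

Thus $M$ has a certificate $Y$ supported on a forest.

Let $\mathcal I$ and $\mathcal J$ be the unions of the supports of the vectors in $\mathcal U_M$ and $\mathcal V_M$, respectively. We claim that $Y$ vanishes on $\mathcal I\times\mathcal J$. Otherwise its nonzero entries there form a forest with a leaf. Suppose the leaf is a row $i$ attached to column $j$, and choose $v\in\mathcal V_M$ with $v_j\ne0$. Then $(Yv)_i=Y_{ij}v_j\ne0$, contrary to (9). A column leaf is excluded in the same way.

It remains to show that $(\mathcal I,\mathcal J)$ determines $M$. Let $M'$ also satisfy $p(M',f)>s/m$, with the same pair, and put $H=M'-M$. By Lemma 3(b), the columns of $H$ outside $\mathcal J$ lie in $\mathcal U_M$, and its rows outside $\mathcal I$ lie in $\mathcal V_M$. In particular, $H$ vanishes on $\mathcal I^c\times\mathcal J^c$.

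Write $H=H_1+H_2+H_3$, where $H_1$ consists of those columns, $H_2$ of those rows, and $H_3$ of the block $\mathcal I\times\mathcal J$. Then

$$H_1^\top Y=0,\qquad YH_2^\top=0,\qquad\langle Y,H_3\rangle=0,\qquad H_3^\top YH_3^\top=0.$$

Hence $\langle Y,H\rangle=0$, and so $f(M')\ge f(M)$. Exchanging $M$ and $M'$ gives equality. Lemma 3(c) and cyclicity of the trace now yield

$$\|LHR^\top\|_F^2=\operatorname{tr}(H^\top YH^\top Y)=\operatorname{tr}(H_3^\top YH_3^\top Y)=0.$$

Since $L$ and $R$ have full column rank, $H=0$. $\square$

### B.3 When Certificates Have Small Support

**Lemma 5.** *Let $A$ be in general position, and suppose $\dim(\mathcal U_M\cap\mathcal A)>k$. Consider draws $(i_t,j_t)$ whose row indices, given the column indices, are independent and uniform. Some draws can be declared exceptional so that:*

*(a) given the column indices, each draw is exceptional with probability at most $r_a/n$;*

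*(b) if every column receives at most $k$ draws, every certificate of $M$ on the sample is supported on the exceptional draws.*

*Proof.* On $\mathcal U_M\cap\mathcal A$, consider the functionals $e_i(u)=u_i$ and $g_j(u)=(Y^\top u)_j$. By Lemma 3(a), $g_j$ does not depend on $Y\in\partial f(M)$.

Call draw $t$ exceptional if its column receives at most $k$ draws and $e_{i_t}$ lies in the span of $g_{j_t}$ and the functionals of the other draws in that column.

These at most $k$ spanning functionals do not depend on $i_t$, and they have a common nonzero null vector $u\in\mathcal U_M\cap\mathcal A$. An exceptional draw must have $u_{i_t}=0$. By general position, $u$ has fewer than $r_a$ zero coordinates, which proves (a).

Part (b) follows by solving $g_j=\sum_iY_{ij}e_i$ for any $e_i$ with $Y_{ij}\ne0$. $\square$

### B.4 Proof of the Theorems

*Proof of Theorem 2.* By Lemma 4 and (C), the matrices with $p^*(M)>s/m$ form a set of dimension at most $b<D$. $\square$

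*Proof of Theorem 3.* Fix $f$. By (C), it suffices to show that $\{M\in\mathcal M:p(M,f)\ge1/2\}$ has dimension at most $11kr_a$. Since $11kr_a<D\le2rr_a$, we have $k<r$ and $k^2r_a^2\le n$. We cover the set by three classes.

In the first class, both $\mathcal U_M\cap\mathcal A$ and $\mathcal V_M\cap\mathcal B$ have dimension at most $k$. Let $H=M'-M$ be a difference of two members. Its columns lie in $\mathcal A$, and it annihilates $\mathcal B^\perp$. By Lemma 3(b), it maps

$$\mathcal V_{M'}^\perp+\mathcal B^\perp=(\mathcal V_{M'}\cap\mathcal B)^\perp$$

into $\mathcal U_M\cap\mathcal A$. Hence $\operatorname{rank}H\le2k$, and the class has dimension at most $2k(r_a+r_b)\le4kr_a$.

In the second class, $\dim(\mathcal U_M\cap\mathcal A)>k$. Since $k\ge6s/n$, the Chernoff bound shows that some row or column receives more than $k$ draws with probability at most $2n2^{-k}\le1/4$. Take two independent samples and apply Lemma 5 to each.

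- With probability at least $1/16$, both return $M$ and have at most $k$ draws per column.
- Their expected total number of exceptional draws is at most $2sr_a/n\le kr_a/3$. The total exceeds $11kr_a$ with probability at most $1/33$.
- Some column contains exceptional draws from both samples with probability at most $n(sr_a/n^2)^2\le k^2r_a^2/(36n)\le1/36$.

As $1/33+1/36<1/16$, the matrix $M$ is returned by two sets $\Omega_1,\Omega_2$ that use disjoint columns and have total size at most $11kr_a$.

Suppose $M'$ is returned by the same two sets and agrees with $M$ on both. Then $f(M')=f(M)$. For certificates $Y_1,Y_2$ of $M$ on these sets, Lemma 3(c) gives

$$L^\top LHR^\top R=Y_1H^\top Y_1=Y_2H^\top Y_2.$$

The last two matrices are supported on disjoint columns, so $H=0$. Each of the finitely many pairs $(\Omega_1,\Omega_2)$ therefore accounts for a set of dimension at most $11kr_a$.

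In the third class, $\dim(\mathcal V_M\cap\mathcal B)>k$. Transposing the preceding argument gives the same bound. $\square$

*Proof of Theorem 4(b).* Fix $f$ and a matrix $V\in\mathbb R^{m\times r}$ of rank $r$. Consider the matrices $M=AKV^\top$, with $K\in\mathbb R^{r_a\times r}$, for which $p(M,f)>s(s+r_a)/n$. We show that they form a set of dimension at most $kr$.

Suppose first that $\dim(\mathcal U_M\cap\mathcal A)>k$. An exceptional draw occurs with probability at most $sr_a/n$, so some sample that returns $M$ has none. By Lemma 5(b), $0\in\partial f(M)$. By Lemma 3(c), $M$ is then the unique unconstrained minimizer of $f$. There is at most one such matrix.

Now let $\dim(\mathcal U_M\cap\mathcal A)\le k$. Since $p(M,f)>s/n$, the argument for (9) gives $Y\mathcal V_M=0$. Since $p(M,f)>s^2/n$, some sample that returns $M$ has distinct rows. Its certificate $Y$ has at most one nonzero entry per row. So $Y$ vanishes on the columns in $\mathcal J$, the union of the supports of the vectors in $\mathcal V_M$.

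Group these matrices by $\mathcal J$. If two members of a group agree on the columns outside $\mathcal J$, their difference satisfies $YH^\top=0$. As in Lemma 4, this gives $f(M')=f(M)$, and then $H=0$ by Lemma 3(c). A member is thus determined by its columns outside $\mathcal J$.

Fix one member $M$. For any other member $M'$, restrict $M'-M$ to those columns. By Lemma 3(b), the restriction has its columns in $\mathcal U_M\cap\mathcal A$. Its rows lie in a fixed space of dimension at most $r$, determined by $V$. The group therefore has dimension at most $kr$.

By (C), for each $V$, the matrices $K$ with $p^*(AKV^\top)>s(s+r_a)/n$ form a set of dimension at most $b+kr<r_ar$. This set has measure zero. Fubini's theorem completes the proof, because $(K,V)\mapsto AKV^\top$ is a submersion from the full-rank pairs onto $\mathcal M$. $\square$

## C Proof of Theorem 5

*Proof.* The objective depends on $X$ only through $XX^\top$, so we may take $X=AS$ with $S$ positive definite. Let $\Pi_j$ project onto the span of the vectors $SA_{i,*}^\top$ with $(i,j)\in\Omega$.

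The matrix $\hat T$ minimizes $\|[X,T]\|_{tr}$ among matrices with the same entries on $\Omega$. Hence $N=[X,\hat T]$ has a subgradient $[W,Y]$ with $Y$ supported on $\Omega$. Partition $P=|N|$ in the same way, and let the subscript $\mathsf u$ select the unlabeled rows. Since $Y_{\mathsf u}=0$, (5) gives

$$P_{12}=X^\top Y,\qquad X_{\mathsf u}=W_{\mathsf u}P_{11},\qquad\hat T_{\mathsf u}=W_{\mathsf u}P_{12}.$$

Using $\|W_{\mathsf u}\|\le1$, we obtain

$$X_{\mathsf u}^\top X_{\mathsf u}\preceq P_{11}^2\preceq(P^2)_{11}=X^\top X.\tag{10}$$

Because $\tau\le1/2$, the left side is positive definite. Thus $P_{11}$ is invertible, and

$$\hat T_{\mathsf u}=A_{\mathsf u}QSA^\top Y,\qquad Q=SP_{11}^{-1}.$$

Take $\hat z_j=Qx_j$, where $x_j$ is column $j$ of $SA^\top Y$. Note that $\Pi_jx_j=x_j$.

It remains to show that $Q$ is close to the identity. By (10),

$$A_{\mathsf u}^\top A_{\mathsf u}\preceq Q^{-\top}Q^{-1}\preceq I,$$

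and $\operatorname{tr}(I-A_{\mathsf u}^\top A_{\mathsf u})=\tau$. The singular values of $Q$ therefore lie in $[1,\sqrt2]$, and

$$\|Q-Q^{-\top}\|_F=\|(I-Q^{-\top}Q^{-1})Q\|_F\le\sqrt2\,\tau.$$

Let $v$ and $w$ be eigenvectors of $S$ and $P_{11}$, respectively, and let $\rho>0$ be the ratio of their eigenvalues. Then

$$v^\top(Q-I)w=(\rho-1)v^\top w,\qquad v^\top(Q-Q^{-\top})w=(\rho-\rho^{-1})v^\top w.$$

Since $|\rho-1|\le|\rho-\rho^{-1}|$, summing squares over orthonormal eigenbases gives $\|Q-I\|_F\le\sqrt2\,\tau$. For a unit vector $z$, we conclude that

$$|\langle z,\hat z_j\rangle|\le\big(\|\Pi_jz\|+\sqrt2\,\tau\big)\|x_j\|\le\big(\|\Pi_jz\|+\sqrt2\,\tau\big)\|\hat z_j\|.\qquad\square$$
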